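\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathrm E}
\newcommand{\ox}{\bar x}
\newcommand{\ov}{\bar v}
\newcommand{\oP}{\bar P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\lc}{\underline{\partial}^2}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\en}{\mathbf e}
\newcommand{\vv}{\mathsf v}
\newcommand{\rr}{\mathfrak r}
\DeclareMathOperator{\gph}{gph}
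\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Second-order Leibniz rules with kinks\\ and robust tilt stability of stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the second-order subdifferential of $\E_\ph(x)=\int_T\ph(t,x)\rho(t)\,dt$, where $\rho$ is a positive continuous density on a bounded open set $T\subset\R^d$ and $\ph$ is Lipschitz and weakly convex in $(t,x)$. For such measures the known second-order Leibniz rule applies only to integrands that are differentiable in $x$. We prove a pointwise lower Leibniz estimate that needs no qualification condition. It contains an additional term, the kink energy of the scenario subgradients. When $\ph$ is the maximum of finitely many $\mathcal C^2$ functions, we compute exactly the least second-order curvature that survives $\mathcal C^2$-small perturbations of these functions and locally uniform perturbations of $\rho$. This gives a necessary and sufficient pointwise condition, with the exact modulus, for tilt stability that is uniform under such perturbations. No transversality, linear independence, or uniqueness of multipliers is assumed. Kojima's condition for minimax problems and the classical surface formula for Hessians of expectations are two extreme cases.

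\medskip\noindent{\bf Keywords} Stochastic programming $\cdot$ Second-order subdifferentials $\cdot$ Leibniz rules $\cdot$ Tilt stability $\cdot$ Functions of bounded variation

\noindent{\bf Mathematics Subject Classification} 49J52, 49J53, 90C15, 90C31
\end{abstract}

\section{Introduction}

Objectives in {\em stochastic programming} are typically expectations of nonsmooth functions. Linear recourse costs, absolute deviations, and hinge losses all lead to {\em expected maximum functions}
\begin{equation}\label{max}
\E_\ph(x):=\int_T\ph_t(x)\,d\mu,\qquad \ph_t(x)=\ph(t,x)=\max_{1\le i\le s}\psi_i(t,x).
\end{equation}
Poliquin and Rockafellar \cite{pr} showed that {\em tilt stability} of a minimizer is equivalent to positive definiteness of the {\em second-order subdifferential}. For deterministic programs this has led to criteria in terms of the data \cite{gm,mr}. For stochastic programs one first has to move the second-order subdifferential under the integral sign.

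Mordukhovich and P\'erez-Aros \cite{mp} took up this task, with tilt stability among their stated aims; see also \cite{mp2}. They proved the {\em second-order Leibniz rule}
\begin{equation}\label{old}
\partial^2\E_\ph(\ox,\ov)(w)\subset\bigcup_{\vv}\int_T\partial^2\ph_t\big(\ox,\vv(t)\big)(w)\,d\mu,
\end{equation}
where $\vv(t)\in\partial\ph_t(\ox)$ and $\int_T\vv\,d\mu=\ov$, and specialized it to maximum functions \cite[Theorem~7.5 and Corollary~7.6]{mp}. Their main hypothesis is a quasi-Lipschitzian property of $\partial\ph_t$. On a nonatomic space it makes $\partial\ph_t$ Lipschitz continuous on a fixed ball \cite[Theorem~4.8]{mp}, and hence single-valued there. Thus no kink is allowed. Without this hypothesis \eqref{old} is false: if $t$ is uniform on $(-1,1)$, the expectation of $|x-t|$ has second derivative $1$ at the origin, while almost every integrand has second derivative $0$ there.

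Two special situations are well understood. If the $\psi_i$ do not depend on $t$, we have a minimax problem, and Kojima \cite{koj} characterized its stability under $\mathcal C^2$ perturbations by the strong second-order condition at all multipliers. If instead the ties between the $\psi_i$ are transversal in $t$, the Hessian of $\E_\ph$ contains a surface integral over the ties. Such formulas appear for probability functions \cite{ury}, in semi-discrete transport \cite{gkl,kmt}, and in bang-bang control \cite{cw}. Sufficient conditions for strong convexity of linear recourse functions go back to Schultz \cite{sch}. Between these situations, the ties may be tangential, may have singularities, or may fill a set of positive measure, so that $\E_\ph$ is itself nonsmooth. To our knowledge, no second-order rule covers this range.

This paper supplies such a rule when $\mu$ has a positive continuous density $\rho$ on a bounded open set $T\subset\R^d$. For maximum functions the missing term is the {\em kink energy}
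\begin{equation}\label{Kintro}
\K(u)=\int_{J_u}\frac{(u^+-u^-)^2}{\Gamma}\,\rho\,d\Hd
\end{equation}
of $u(t)=\la\vv(t),w\ra$. Here $J_u$ is the jump set of $u$, and $\Gamma(t)$ is the largest distance between the $t$-gradients of two pieces active at $(t,\ox)$. The energy may be infinite. It depends only on first-order data at the single decision $\ox$.

Our main result, Theorem~\ref{exact}, concerns \eqref{max} with arbitrary $\mathcal C^2$ pieces. Let the pieces vary in $\mathcal C^2$, let the density vary locally uniformly, and let $(x,v,w')\to(\ox,\ov,w)$. Then the lower limit of $\la z,w'\ra$ over $z\in\partial^2\E_\ph(x,v)(w')$ {\em equals}
\begin{equation}\label{Qintro}
\min_\iota\bigg\{\int_T\big\la\nabla^2_{xx}\psi_{\iota(t)}(t,\ox)w,w\big\ra\,d\mu+\K\big(\la\nabla_x\psi_{\iota(\cdot)}(\cdot,\ox),w\ra\big)\bigg\}.
\end{equation}
The minimum is over measurable selections $\iota$ of active indices with mean gradient $\ov$. A weakly convex first-stage term, such as the indicator of a closed convex set, may be added. Theorem~\ref{tilt} deduces that positivity of this expression is {\em necessary and sufficient} for tilt stability to hold uniformly under the same perturbations, and it gives the exact modulus. For tilt stability of the unperturbed problem alone, the condition is sufficient but not necessary (Example~\ref{ex2}).

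A lower estimate with the kink energy holds for all integrands that are Lipschitz and weakly convex in $(t,x)$ (Theorem~\ref{general}); see \cite{ajpt} for recent work on lower-$\mathcal C^2$ integrands. The harder part of the paper is exactness. Starting from any selection of finite energy, we must find a $\mathcal C^2$-small perturbation that removes all other curvature, without knowing anything about the geometry of the ties. We do this with weights adapted to the sublevel sets of the integrand. Their estimate uses the Brascamp--Lieb inequality \cite{bl} in the manner of Delalande and M\'erigot \cite{dm}.

Section~\ref{s2} relates second-order subdifferentials to difference quotients. Section~\ref{s3} introduces the kink energy, and Section~\ref{s4} proves the general lower estimate. Section~\ref{s5} constructs the weights, which yield the exact rule in Section~\ref{s6}. Section~\ref{s7} treats tilt stability and two-stage linear programs, and Section~\ref{s8} lists open questions.

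Our notation is that of \cite{rw} for variational analysis and of \cite{afp} for functions of bounded variation. Lebesgue measure is written $dt$ or $|\cdot|$, and $\B_\eta(x)$ is a closed ball. The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries from Second-Order Variational Analysis}\label{s2}

A proper l.s.c.\ function $f$ on $\R^n$ is {\em $r$-weakly convex} if $f+\frac r2\|\cdot\|^2$ is convex. Its {\em second-order subdifferential} at $(x,v)\in\gph\partial f$ is defined through the limiting normal cone by
\[
\partial^2f(x,v)(w):=\big\{z\;\big|\;(z,-w)\in N\big((x,v);\gph\partial f\big)\big\}.
\]
We work with the {\em lower curvature} and the difference quotients
\[
\lc f(x,v)(w):=\inf\big\{\la z,w\ra\;\big|\;z\in\partial^2f(x,v)(w)\big\},\qquad
\Delta^2_\tau f(x,v)(w):=\frac{f(x+\tau w)-f(x)-\tau\la v,w\ra}{\tau^2/2},
\]
where $\inf\emptyset=\infty$. Both are at least $-r\|w\|^2$; for the first, see \cite[Theorem~2.1]{pr}.

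Let $A$ be a symmetric matrix for which $F:=f+\frac12\la A\cdot,\cdot\ra$ is strongly convex. Then $J:=\nabla F^*$ is Lipschitz, and $z\mapsto(J(z),z-AJ(z))$ is a bi-Lipschitz parametrization of $\gph\partial f$. Suppose that $J$ is differentiable at $z$. Its Jacobian $M$ is symmetric and positive semidefinite. The tangent cone to $\gph\partial f$ at the corresponding point $(x,v)$ is the $n$-dimensional subspace
\[
\Sigma=\big\{(Mp,\,p-AMp)\;\big|\;p\in\R^n\big\},
\]
and $\la a,b'\ra=\la a',b\ra$ for $(a,b),(a',b')\in\Sigma$. For $(a,b)=(Mp,p-AMp)$ we therefore have
\begin{equation}\label{tan}
b\in\partial^2f(x,v)(a)\quad\text{and}\quad\Delta^2_\tau f(x,v)(a_\tau)\to\la a,b\ra,\quad\text{where }\ a_\tau:=\frac{J(z+\tau p)-x}{\tau}\to a\ \text{ as }\tau\downarrow0.
\end{equation}
The inclusion holds because $(b,-a)\perp\Sigma$. The limit follows from Fenchel's equality, which gives $\frac{\tau^2}2\Delta^2_\tau F(x,z)(a_\tau)=\tau\la p,J(z+\tau p)\ra-F^*(z+\tau p)+F^*(z)$.

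For a single function, the right-hand side of \eqref{quot} below is the strict second subderivative of \cite{br}. Limits of tangent subspaces are used as in \cite{go}.

\begin{lemma}[\bf lower curvature via difference quotients]\label{lemquot}
Let $f_P$, with $P$ in a metric space, be $r$-weakly convex functions with a common domain on which $f_P\to f_{\oP}$ uniformly as $P\to\oP$. Let $\ov\in\partial f_{\oP}(\ox)$ and $w\in\R^n$. Then
\begin{equation}\label{quot}
\liminf_{\substack{(P,x,v,w')\to(\oP,\ox,\ov,w)\\ v\in\partial f_P(x)}}\lc f_P(x,v)(w')=\liminf_{\substack{(P,x,v,w')\to(\oP,\ox,\ov,w)\\ v\in\partial f_P(x),\ \tau\downarrow0}}\Delta^2_\tau f_P(x,v)(w').
\end{equation}
If $f_P=f$ for all $P$, both sides equal $\lc f(\ox,\ov)(w)$.
\end{lemma}

\begin{proof}
Adding $\frac r2\|\cdot\|^2$, we may assume that the functions are convex. All the quantities vanish at $w=0$ and are homogeneous of degree two, so let $\|w\|=1$. Put $A_k:=ww^\top+k(I-ww^\top)$ and $\bar z_k:=\ov+A_k\ox$. Form $F$ and $J$ from $f_P$ and $A_k$. By strong convexity, $J(z)\to\ox$ as $(P,z)\to(\oP,\bar z_k)$. Define
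\[
\alpha_k:=\limsup_{(P,z)\to(\oP,\bar z_k)}\la\nabla J(z)w,w\ra,\qquad c_k:=\frac1{\alpha_k}-1\in[0,\infty].
\]

We first show that both sides of \eqref{quot} are at least $c_k$. Fix $\alpha>\alpha_k$, take $(P,x,v)$ near $(\oP,\ox,\ov)$, and put $z:=v+A_kx$. If $y\in\partial^2f_P(x,v)(w')$, then $w'=M(y+A_kw')$ for some $M$ in Clarke's Jacobian of $J$ at $z$ \cite[Theorem~9.62]{rw}. The Cauchy--Schwarz inequality for $M$ gives
\[
\la w',w\ra^2\le\alpha\big(\la y,w'\ra+\la A_kw',w'\ra\big).
\]
Moreover, $F^*(z+\sigma w)\le F^*(z)+\sigma\la x,w\ra+\alpha\sigma^2/2$ for $\sigma$ in a fixed neighborhood of zero. Fenchel's inequality with $\sigma=\tau\la w',w\ra/\alpha$ then gives
\[
\Delta^2_\tau f_P(x,v)(w')+\la A_kw',w'\ra\ge\la w',w\ra^2/\alpha.
\]
Letting $w'\to w$ and then $\alpha\downarrow\alpha_k$ proves the claim.

If $c:=\liminf c_k$ is infinite, we are done. Otherwise, along a subsequence, choose $P_k\to\oP$ and points of differentiability with Jacobians $M_k$ such that the corresponding graph points converge to $(\ox,\ov)$ and $1/\la M_kw,w\ra\to c+1$. The vector $p=w/\la M_kw,w\ra$ yields $(a_k,b_k)\in\Sigma_k$ with $\la a_k,w\ra=1$ and
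\[
0\le\la a_k,b_k\ra=\frac1{\la M_kw,w\ra}-1-k\|a_k-w\|^2.
\]
Hence $a_k\to w$ and $\limsup\la a_k,b_k\ra\le c$. By \eqref{tan}, both sides of \eqref{quot} equal $c$.

Finally, let $f_P=f$. We must show that $\lc f(\ox,\ov)(w)\le c$. A subsequence of $\Sigma_k$ converges to an $n$-dimensional subspace $\Sigma\subset\gph\partial^2f(\ox,\ov)$. Monotonicity and symmetry of $\Sigma_k$ give in the limit
\[
c\ge2\la w,b\ra-\la a,b\ra\quad\text{for all }(a,b)\in\Sigma.
\]
In particular, $w$ is orthogonal to $\{b\mid(0,b)\in\Sigma\}$. By symmetry and a dimension count, the orthogonal complement of this set is the projection of $\Sigma$ to the first factor. Thus $(w,b)\in\Sigma$ for some $b$, and $\la w,b\ra\le c$.
\end{proof}

\section{The Kink Energy}\label{s3}

Throughout the paper, $T\subset\R^d$ is bounded and open, and $\mathcal P$ is the set of continuous probability densities on $T$ with the topology of locally uniform convergence. By Scheff\'e's lemma, convergence in $\mathcal P$ implies convergence in $L^1(T)$. Our {\em standing assumptions} are:
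\begin{itemize}
\item $d\mu=\rho\,dt$, where $\rho\in\mathcal P$ is positive on $T$;
\item $\ph\colon\R^d\times\R^n\to\R$ is Lipschitz and weakly convex in $(t,x)$;
\item $g\colon\R^n\to(-\infty,\infty]$ is weakly convex, $f:=g+\E_\ph$, and $\ov\in\partial f(\ox)$.
\end{itemize}
The results are local in $x$. Multiplication by a smooth cutoff therefore reduces any function that is lower-$\mathcal C^2$ near $\overline T\times\{\ox\}$ to this setting. The first-order rule $\partial f=\partial g+\int_T\partial\ph_t\,d\mu$ holds by \cite[Proposition~7.1]{mp} and the convex sum rule. A {\em multiplier} is a measurable selection $\vv(t)\in\partial\ph_t(\ox)$ such that
\[
\gamma(\vv):=\ov-\int_T\vv\,d\mu\in\partial g(\ox).
\]

Put $\phi:=\ph(\cdot,\ox)$. The distributional Hessian of $\phi$ is a measure, and its singular part $D^2_s\phi$ is positive semidefinite. For $u\in BV_{\rm loc}(T)$ we write $Du=\nabla u\,dt+D^su$.

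\begin{definition}[\bf kink energy]
Let $u\in BV_{\rm loc}(T)$. Write $D^2_s\phi=A\sigma$ and $D^su=y\sigma$ with a positive measure $\sigma$, and set
\[
\en(u):=\sup_{\eta\in\R^d}\big\{2\la y,\eta\ra-\la A\eta,\eta\ra\big\}\,\sigma,\qquad\K(u):=\int_T\rho\,d\en(u)\in[0,\infty].
\]
The supremum is taken pointwise. By homogeneity, $\en(u)$ does not depend on $\sigma$. If $u\notin BV_{\rm loc}(T)$, we set $\K(u):=\infty$.
\end{definition}

By a {\em maximum integrand} we mean \eqref{max} with $\psi_i\in\mathcal C^2_b(\R^d\times\R^n)$, the space of $\mathcal C^2$ functions that are bounded together with their first two derivatives. In this case we put
\[
h_i:=\psi_i(\cdot,\ox),\qquad I(t):=\{i\mid h_i(t)=\phi(t)\},\qquad\Gamma(t):=\max_{i,j\in I(t)}\|\nabla h_i(t)-\nabla h_j(t)\|.
\]

\begin{lemma}[\bf kink energy for maximum integrands]\label{jump}
{\bf(i)} Let $u\in BV_{\rm loc}(T)$ satisfy $u(t)\in\{b_1(t),\dots,b_s(t)\}$ a.e., where $b_i\in\mathcal C^1$. Then $Du$ has no Cantor part, and $\nabla u=\nabla b_i$ a.e.\ on $\{u=b_i\}$.

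{\bf(ii)} For a maximum integrand, $D^2_s\phi=\nu\nu^\top\sigma$, where $\sigma$ is the restriction of $\Gamma\Hd$ to the jump set of $\nabla\phi$ and $\nu$ is the unit normal to this set. If $Du$ has no Cantor part, then $\en(u)$ is the restriction of $(u^+-u^-)^2\Gamma^{-1}\Hd$ to $J_u$, with $1/0:=\infty$. Thus \eqref{Kintro} holds.
\end{lemma}

\begin{proof}
Wherever the approximate limit of $u$ exists, it equals some $b_i(t)$. Assertion (i) follows by applying \cite[Propositions~3.73 and 3.92]{afp} to $u-b_i$.

Since $\nabla\phi=\nabla h_i$ a.e.\ on $\{\phi=h_i\}$, part (i) applies to the components of $\nabla\phi$. At $\Hd$-a.e.\ point $t$, the field $\nabla\phi$ has an approximate limit or an approximate jump \cite[Theorem~3.78]{afp}. The blow-ups of $\phi$ at $t$ converge to $\max_{i\in I(t)}\la\nabla h_i(t),\cdot\ra$. Hence $\Gamma(t)=0$ in the first case. In the second case the jump is parallel to $\nu$ and has length $\Gamma(t)$. This gives the formula for $D^2_s\phi$. The normals to $J_u$ and $J_{\nabla\phi}$ agree up to sign $\Hd$-a.e.\ on the intersection of these sets, which gives the formula for $\en(u)$.
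\end{proof}

\section{Lower Leibniz Estimates for Weakly Convex Integrands}\label{s4}

The kink energy arises when a change of the decision is compared with a translation of the scenario. The next lemma allows perturbed data, as needed in Section~\ref{s6}.

\begin{lemma}[\bf concentration of curvature]\label{comp}
Let $\ph^k\to\ph$ locally uniformly, where the $\ph^k$ are $r$-weakly convex and have a common Lipschitz constant. Let $\rho_k\to\rho$ in $\mathcal P$, $x_k\to\ox$, $w_k\to w$, and $\tau_k\downarrow0$. Given measurable $\vv_k(t)\in\partial\ph^k_t(x_k)$, put
\[
u_k(t):=\la\vv_k(t),w_k\ra,\qquad R_k(t):=\Delta^2_{\tau_k}\ph^k_t\big(x_k,\vv_k(t)\big)(w_k),
\]
and suppose that $\int_TR_k\rho_k\,dt\to c<\infty$. Then, along a subsequence:

{\bf(i)} $R_k$ is bounded in $L^1_{\rm loc}(T)$, and $R_k\,dt$ converges weakly$^*$ on $T$ to a measure $\rr$ with $\int_T\rho\,d\rr\le c$.

{\bf(ii)} $u_k\to u$ a.e.\ for some $u\in BV_{\rm loc}(T)$.

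{\bf(iii)} The singular part of $\rr$ satisfies $\rr^s\ge\en(u)$.
\end{lemma}

\begin{proof}
We have $R_k\ge-C$, and for large $k$ the densities $\rho_k$ are bounded away from zero on each compact subset of $T$. Applying weak$^*$ compactness and lower semicontinuity to $(R_k+C)\,dt$ gives (i).

Put $\phi_k:=\ph^k(\cdot,x_k)$. By the convex chain rule, $\vv_k(t)$ is the second component of a subgradient of $\ph^k$ at $(t,x_k)$. For a.e.\ $t$, the first component must be $\nabla\phi_k(t)$. The subgradient inequality at $(t+\tau_k\eta,x_k+\tau_kw_k)$ reads
\begin{equation}\label{star}
R_k(t+\tau_k\eta)+2\,\frac{u_k(t+\tau_k\eta)-u_k(t)}{\tau_k}+B^\eta_k(t)\ge-r\big(\|\eta\|^2+\|w_k\|^2\big),
\end{equation}
where $B^\eta_k(t):=\Delta^2_{\tau_k}\phi_k(t,\nabla\phi_k(t))(\eta)\ge-r\|\eta\|^2$. For $\zeta\in\mathcal C^\infty_c(T)$ we have
\[
\int B^\eta_k\zeta\,dt=\int\phi_k(t)\,\frac{\zeta(t-\tau_k\eta)-\zeta(t)+\tau_k\partial_\eta\zeta(t)}{\tau_k^2/2}\,dt\to\int\phi\,\partial_{\eta\eta}\zeta\,dt.
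\]
Thus $B^\eta_k\to\partial_{\eta\eta}\phi$ in distributions, and $B^\eta_k$ is bounded in $L^1_{\rm loc}(T)$ uniformly for $\|\eta\|\le1$.

Now \eqref{star} bounds the negative part of the difference quotient of $u_k$ in $L^1_{\rm loc}(T)$. Replacing $\eta$ by $-\eta$ and translating bounds its positive part. Dividing a small vector $y$ into steps of length at most $\tau_k$, we obtain
\[
\|u_k(\cdot+y)-u_k\|_{L^1(K)}\le C_K(\|y\|+\tau_k)
\]
for compact $K\subset T$ and large $k$. The Kolmogorov--Riesz criterion gives a subsequence converging a.e. Its limit $u$ satisfies the same estimate without $\tau_k$, which proves (ii).

Passing to the limit in \eqref{star} and taking singular parts gives
\[
\rr^s+2\la D^su,\eta\ra+\la D^2_s\phi\,\eta,\eta\ra\ge0\quad\text{for all }\eta\in\R^d.
\]
Taking densities and optimizing over rational $\eta$ proves (iii).
\end{proof}

We use the following form of Lyapunov's theorem \cite[Theorem~3]{aum}. If $\mu$ is nonatomic and $G$ is a measurable multifunction with values in a fixed translate of the nonnegative orthant, then $\int_TG\,d\mu=\int_T{\rm co}\,G\,d\mu$.

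\begin{theorem}[\bf lower second-order Leibniz rule]\label{general}
Under the standing assumptions, for every $z\in\partial^2f(\ox,\ov)(w)$ there is a multiplier $\vv$ such that
\begin{equation}\label{genrule}
\la z,w\ra\ge\lc g\big(\ox,\gamma(\vv)\big)(w)+\int_T\lc\ph_t\big(\ox,\vv(t)\big)(w)\,d\mu+\K\big(\la\vv,w\ra\big).
\end{equation}
\end{theorem}

\begin{proof}
The integrand in \eqref{genrule} is bounded below, and it is measurable by \cite[Proposition~3.2]{mp}. Lemma~\ref{lemquot} provides $(x_k,v_k,w_k)\to(\ox,\ov,w)$ and $\tau_k\downarrow0$ with $v_k\in\partial f(x_k)$ and $\lim\Delta^2_{\tau_k}f(x_k,v_k)(w_k)\le\la z,w\ra$. Write $v_k=\gamma_k+\int_T\vv_k\,d\mu$ by the first-order rule. In the notation of Lemma~\ref{comp},
\begin{equation}\label{split}
\Delta^2_{\tau_k}f(x_k,v_k)(w_k)=\Delta^2_{\tau_k}g(x_k,\gamma_k)(w_k)+\int_TR_k\,d\mu.
\end{equation}
Both terms are bounded below. Along a subsequence they converge, $\gamma_k\to\gamma\in\partial g(\ox)$, and the conclusions of Lemma~\ref{comp} hold. By Lemma~\ref{lemquot}, the limit of the first term is at least $\lc g(\ox,\gamma)(w)$.

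A further subsequence of $(\vv_k,R_k)$ generates a Young measure whose support $G(t)$ consists of cluster points of $(\vv_k(t),R_k(t))$ for a.e.\ $t$; see \cite{bal}. Each $(v,R)\in G(t)$ therefore satisfies
\[
v\in\partial\ph_t(\ox),\qquad\la v,w\ra=u(t),\qquad R\ge\lc\ph_t(\ox,v)(w).
\]
The barycenter $(\bar\vv,\bar R)$ lies in ${\rm co}\,G$. Here $\bar\vv$ is the weak$^*$ limit of $\vv_k$, and $\bar R\,dt\le\rr$. Together with Lemma~\ref{comp}(iii), this yields $\rr\ge\bar R\,dt+\en(u)$. Lyapunov's theorem gives a selection $(\vv,R)$ of $G$ with the same integral as $(\bar\vv,\bar R)$. Then $\gamma(\vv)=\gamma$, and \eqref{genrule} follows.
\end{proof}

By \cite{pr}, if $\ov=0$ and the right-hand side of \eqref{genrule} is positive for all multipliers and all $w\ne0$, then $\ox$ is a tilt-stable local minimizer.

\begin{example}[\bf stability created by kinks]
Let $\mu$ be uniform on $(-1,1)$, let $g=0$ and $\ox=\ov=0$, and let $\ph(t,x)=|x-t|-\alpha x^2/2$ with $0<\alpha<1$. The integral in \eqref{genrule} is $-\alpha w^2$. The function $\vv w$ jumps by $2|w|$ at $t=0$, where $\Gamma=2$ and $\rho=1/2$, so its kink energy is $w^2$. The sum $(1-\alpha)w^2$ equals $f''(0)w^2$. The origin is tilt stable although almost every $\ph_t$ is strongly concave near it.
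\end{example}

\section{Smooth Weights for Active Selections}\label{s5}

From now on $\ph$ is a maximum integrand. An {\em active selection} is a measurable map $\iota$ on $T$ with $\iota(t)\in I(t)$. In this section we fix $w$ and $\iota$, put
\[
b_i:=\la\nabla_x\psi_i(\cdot,\ox),w\ra,\qquad u(t):=b_{\iota(t)}(t),
\]
and assume that $\K(u)<\infty$. Extend $\iota$ to $\R^d$ by the smallest active index, and let $E_i:=\{\iota=i\}$. We seek a smooth partition of unity close to $\{E_i\}$ that costs no more energy than $\iota$ does.

Choose $L\ge1$ with $\|\nabla^2h_i\|\le L$ for all $i$, and set $m:=2d+2$. For $0<\ve<1/2$ and $a\in\R^d$, define
\[
W_{i,a}(t):=1+\frac{\phi(t)-h_i(t)+2L\|t-a\|^2}{\ve},\qquad Z_i(a):=\int_{\R^d}W_{i,a}^{-m}\,dt,\qquad\omega_i(a):=\frac1{Z_i(a)}\int_{E_i}W_{i,a}^{-m}\,dt.
\]
Thus $\omega_i(a)$ measures how often piece $i$ is selected among the scenarios near $a$ where it is almost active. Given $\delta\in(0,1]$, put
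\[
\theta:=\delta\ve,\qquad c_i:=\theta\log(\omega_i+\ve^2),\qquad p_i:=\frac{e^{(h_i+c_i)/\theta}}{\sum_je^{(h_j+c_j)/\theta}}.
\]
In this section $C$ depends only on $d,s,L$, while $C_\delta$ may also depend on $\delta$.

The function $W=W_{i,a}$ is convex in $t$, and in fact
\begin{equation}\label{Wconv}
\ve D^2W\succeq D^2_s\phi+I\,dt.
\end{equation}
Moreover, $\|\nabla_aW\|^2\le8LW/\ve$ and $\|\nabla^2_aW\|=4L/\ve$. Differentiation under the integral gives
\begin{equation}\label{deriv}
\|\nabla\omega_i\|\le C\ve^{-1/2}\omega_i,\qquad\|\nabla^2\omega_i\|\le C\ve^{-1}\omega_i,
\end{equation}
and consequently
\begin{equation}\label{csmall}
|c_i|\le2\delta\ve|\log\ve|,\qquad\|\nabla c_i\|\le C\delta\sqrt\ve,\qquad\|\nabla^2c_i\|\le C\delta.
\end{equation}
Finally, if $W(t_0)\le\Lambda$, the homothety with center $t_0$ and ratio $1/r\le1$ maps $\{W\le r\}$ into $\{W\le2\Lambda\}$. Hence
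\begin{equation}\label{doub}
|\{W\le r\}|\le r^d\,|\{W\le2\Lambda\}|\quad\text{whenever }r\ge1\text{ and }\Lambda\ge\min W.
\end{equation}

Our first task is to show that the weights never suppress all the almost active pieces.

\begin{lemma}[\bf nondegeneracy of the weights]\label{nondeg}
For every $a\in\R^d$ there is an index $j$ with $\phi(a)-h_j(a)\le C\ve$ and $\omega_j(a)\ge1/C$. Consequently, for all $i$,
\begin{equation}\label{pbound}
p_i\le C_\delta(\omega_i+\ve^2)\,e^{-(\phi-h_i)/\ve}.
\end{equation}
\end{lemma}

\begin{proof}
We omit $a$ from the notation $W_i$, $Z_i$, $\omega_i$. Suppose that $W_i(a)\le\Lambda$, and consider the convex body $S:=\{W_i\le2\Lambda\}$. By \eqref{doub},
\[
Z_i=m\int_1^\infty r^{-m-1}|\{W_i\le r\}|\,dr\le2|S|.
\]
Choose $j$ with $|E_j\cap S|\ge|S|/s$. Since $W_j\le W_i$ on $E_j$, we obtain
\begin{equation}\label{chain}
\omega_jZ_j\ge\frac{(2\Lambda)^{-m}}{2s}\,Z_i.
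\end{equation}

Let $\ell$ be the first-order Taylor polynomial of $h_j-h_i$ at $a$. On $E_j\cap S$ we have
\[
|\ell|\le\phi-h_i+L\|t-a\|^2\le2\Lambda\ve.
\]
If $\ell$ is not constant, its density under the uniform distribution on $S$ is at most $d/{\rm osc}_S\,\ell$. Indeed, $S$ contains the two cones joining any level section to a minimizer and a maximizer of $\ell$. It follows that ${\rm osc}_S\,\ell\le4ds\Lambda\ve$. As $a\in S$, we get
\[
W_j(a)=W_i(a)-\ell(a)/\ve\le(3+4ds)\Lambda.
\]

Start with $i_0\in I(a)$ and $\Lambda=1$, and apply this step $s$ times. This produces indices $i_0,\dots,i_s$ with $W_{i_l}(a)\le C$. Two of them coincide. When we multiply \eqref{chain} around the resulting cycle, the factors $Z_i$ cancel, and the product of the corresponding weights is at least $1/C$. Each weight is at most one, so each of them is at least $1/C$. Hence $\sum_j(\omega_j+\ve^2)e^{(h_j-\phi)/\theta}\ge1/C_\delta$, which gives \eqref{pbound}.
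\end{proof}

\begin{lemma}[\bf Poincar\'e estimate for the weights]\label{poinc}
Let $F\in BV(\R^d)$ be bounded and compactly supported in $T$. Suppose that $DF$ has no Cantor part, $\nabla F$ is bounded, $\en(F)$ is a finite measure, and $F=0$ a.e.\ on $E_i$. Then, for $0\le\zeta\in\mathcal C_c(\R^d)$,
\begin{equation}\label{peq}
\limsup_{\ve\downarrow0}\frac1\theta\int\zeta\,p_iF^2\,dt\le C_\delta\int\zeta\,d\en(F).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathbf m:=\en(F)+\|\nabla F\|^2dt$. Fix $a$, and write $W=W_{i,a}$ and $S_r:=\{W<r\}$. We claim that
\begin{equation}\label{section}
\iint_{S_r\times S_r}\big(F(t)-F(t')\big)^2dt\,dt'\le C\ve r\,|S_r|\,\mathbf m(S_r).
\end{equation}
The Brascamp--Lieb inequality \cite[Theorem~4.1]{bl} states that
\[
\inf_{c\in\R}\int_S(G-c)^2e^{-V}dt\le\int_S\big\la(\nabla^2V)^{-1}\nabla G,\nabla G\big\ra e^{-V}dt
\]
for smooth $G$, smooth strongly convex $V$, and $S=\R^d$. Adding convex penalties to $V$ extends it to bounded open convex sets $S$. By \eqref{Wconv} and the definition of $\en(F)$, the matrix measure
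\[
\begin{pmatrix}\ve D^2W&DF\\ DF^\top&\mathbf m\end{pmatrix}
\]
is positive semidefinite. Mollification, denoted by a tilde, preserves this property. Therefore $\la(\nabla^2\widetilde W)^{-1}\nabla\widetilde F,\nabla\widetilde F\ra\le\ve\widetilde{\mathbf m}$. Apply the inequality with $G=\widetilde F$, $V=\widetilde W/r$, and $S=S_{r'}$, where $r'<r$. For a small mollification radius, $0\le V\le1$ on $S$ and $\int_S\widetilde{\mathbf m}\,dt\le\mathbf m(S_r)$. Letting the radius tend to zero and then $r'\uparrow r$ proves \eqref{section}.

Let $\Lambda:=\min W$. By \eqref{doub} we have $|S_r|\le r^d(2\Lambda)^mZ_i(a)$ for $r\ge1$. Since $F$ vanishes on $E_i$,
\begin{align*}
\omega_i(a)Z_i(a)\int F^2W^{-m}dt&\le\Lambda^{-m}\iint\big(F(t)-F(t')\big)^2\max\{W(t),W(t')\}^{-m}dt\,dt'\\
&\le C\ve\Lambda^{-m}\int_1^\infty r^{-m}|S_r|\,\mathbf m(S_r)\,dr\le C\ve Z_i(a)\int W^{d+1-m}d\mathbf m.
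\end{align*}
On $\B_{\sqrt\ve}(a)$ we have $e^{-(\phi-h_i)/\ve}\le CW^{-m}$, and $\omega_i\le C\omega_i(a)$ by \eqref{deriv}. Hence
\[
\int_{\B_{\sqrt\ve}(a)}\omega_i\,e^{-(\phi-h_i)/\ve}F^2dt\le C\ve\int\Big(1+\frac{\|t-a\|^2}\ve\Big)^{-d-1}d\mathbf m(t).
\]
Multiply by $\ve^{-d/2}\max_{\B_{\sqrt\ve}(a)}\zeta$ and integrate in $a$. Up to a constant, the kernel on the right becomes an approximate identity. Using \eqref{pbound} and $\ve^2/\theta\to0$, we obtain \eqref{peq} with $\mathbf m$ in place of $\en(F)$.

It remains to show that every weak$^*$ limit $\mathfrak n$ of the measures $\theta^{-1}p_iF^2dt$ is singular. Given $\alpha>0$, take an odd $\mathcal C^1$ function $\Theta$ with $0\le\Theta'\le1$, $\Theta'(0)=1$, and $\Theta'=0$ outside $(-\alpha,\alpha)$. By the chain rule \cite[Theorem~3.96]{afp} and Lemma~\ref{jump}(ii), the function $\Theta(F)$ satisfies the hypotheses of the lemma. Its approximate gradient vanishes a.e.\ outside $\{0<|F|<\alpha\}$. Since $F^2$ is bounded by a multiple of $\Theta(F)^2$, the estimate just proved shows that the Lebesgue density of $\mathfrak n$ vanishes a.e.\ outside this set. These sets decrease to the empty set as $\alpha\downarrow0$.
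\end{proof}

The constant $C_\delta$ is large, but it can be removed. At almost every kink, the jump of $u$ equals that of a directional derivative of $\phi$, and for such derivatives the cost can be computed exactly. We write $\Var_p(b):=\sum_ip_ib_i^2-(\sum_ip_ib_i)^2$.

\begin{proposition}[\bf approximation without loss of energy]\label{approx}
Fix $\delta\in(0,1]$. As $\ve\downarrow0$, we have $p_{\iota(t)}(t)\to1$ a.e., and
\[
\limsup_{\ve\downarrow0}\frac1\theta\int\zeta\Var_p(b)\,dt\le\int\zeta\,d\en(u)\quad\text{whenever }0\le\zeta\in\mathcal C_c(T).
\]
\end{proposition}

\begin{proof}
If $i\notin I(a)$, then $p_i(a)\to0$ by \eqref{pbound}. If $a$ is a density point of $\{h_i=\phi\}\setminus E_i$, then $Z_i(a)\ge\ve^{d/2}/C$ for small $\ve$, while $\int_{E_i}W_{i,a}^{-m}dt=o(\ve^{d/2})$. Again $p_i(a)\to0$. This proves the first assertion.

Take $\sigma$ and $\nu$ from Lemma~\ref{jump}. Since $\K(u)<\infty$, we have $D^su=\beta\nu\sigma$ and $\en(u)=\beta^2\sigma$ with $\beta\in L^2_{\rm loc}(T,\sigma)$. For $\eta\in\R^d$ put
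\[
F_i:=u-b_i-\la\eta,\nabla\phi-\nabla h_i\ra.
\]
Then $F_i=0$ a.e.\ on $E_i\cap T$, and $\en(F_i)=(\beta-\la\eta,\nu\ra)^2\sigma$. By Lemma~\ref{jump}(i), we may apply Lemma~\ref{poinc} to $F_i$ multiplied by any smooth cutoff supported in $T$. Note that
\[
\Var_p(b-\partial_\eta h)\le\sum_ip_iF_i^2.
\]
Taking $\eta=0$ shows that the measures $\theta^{-1}\Var_p(b)\,dt$ are locally bounded on $T$ as $\ve\downarrow0$, and that each of their weak$^*$ limits has the form $q\sigma$. We must prove that $q\le\beta^2$.

The functions $\phi_\ve:=\theta\log\sum_ie^{(h_i+c_i)/\theta}$ converge uniformly to $\phi$. By differentiation and \eqref{csmall},
\[
\frac1\theta\Var_p\big(\partial_\eta(h+c)\big)=\partial_{\eta\eta}\phi_\ve-\sum_ip_i\,\partial_{\eta\eta}(h_i+c_i)\le\partial_{\eta\eta}\phi_\ve+C\|\eta\|^2,\qquad\frac1\theta\Var_p(\partial_\eta c)\le C\|\eta\|^2.
\]
Write $b=\partial_\eta(h+c)+(b-\partial_\eta h)-\partial_\eta c$. For every $\alpha>0$ it follows that
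\[
\frac1\theta\Var_p(b)\le(1+\alpha)\big(\partial_{\eta\eta}\phi_\ve+C\|\eta\|^2\big)+2\Big(1+\frac1\alpha\Big)\Big(\frac1\theta\sum_ip_iF_i^2+C\|\eta\|^2\Big).
\]
Pass to the limit in distributions and take singular parts. This gives
\[
q\le(1+\alpha)\la\eta,\nu\ra^2+C_\delta\Big(1+\frac1\alpha\Big)\big(\beta-\la\eta,\nu\ra\big)^2\quad\sigma\text{-a.e.},
\]
simultaneously for all rational $\eta$ and $\alpha>0$. At each such point, let $\eta\to\beta\nu$ and then $\alpha\downarrow0$.
\end{proof}

\section{The Exact Leibniz Rule for Maximum Integrands}\label{s6}

Consider data $P=(\psi'_1,\dots,\psi'_s,\rho')\in(\mathcal C^2_b)^s\times\mathcal P$ near the given data $\oP=(\psi_1,\dots,\psi_s,\rho)$, and put
\[
f_P(x):=g(x)+\int_T\max_i\psi'_i(t,x)\,\rho'(t)\,dt.
\]
Near $\oP$ this family satisfies the hypotheses of Lemma~\ref{lemquot}. Call an active selection $\iota$ {\em admissible} if $\vv_\iota(t):=\nabla_x\psi_{\iota(t)}(t,\ox)$ is a multiplier. For such $\iota$, define
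\[
\Q_\iota(w):=\lc g\big(\ox,\gamma(\vv_\iota)\big)(w)+\int_T\big\la\nabla^2_{xx}\psi_{\iota(t)}(t,\ox)w,w\big\ra\,d\mu+\K\big(\la\vv_\iota,w\ra\big).
\]
Admissible selections exist by the first-order rule and Lyapunov's theorem. By Lemma~\ref{jump}, the last term is given by \eqref{Kintro} if $\la\vv_\iota,w\ra\in BV_{\rm loc}(T)$, and it is infinite otherwise.

\begin{theorem}[\bf exact second-order Leibniz rule under data perturbations]\label{exact}
Let the standing assumptions hold with a maximum integrand $\ph$. Then, for every $w\in\R^n$,
\begin{equation}\label{main}
\liminf_{\substack{(P,x,v,w')\to(\oP,\ox,\ov,w)\\ v\in\partial f_P(x)}}\lc f_P(x,v)(w')=\min\big\{\Q_\iota(w)\;\big|\;\iota\text{ admissible}\big\}=:\Q(w).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemquot} we may work with difference quotients. Denote the left-hand side of \eqref{main} by $D$.

{\em Step 1: some admissible $\iota$ satisfies $\Q_\iota(w)\le D$.} Assume that $D<\infty$. Take sequences $P_k=(\psi^k,\rho_k)$, $x_k$, $v_k$, $w_k$, $\tau_k$ along which the quotients converge to $D$. Write
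\[
v_k=\gamma_k+\int_T\vv_k\rho_k\,dt,\qquad\vv_k(t)=\sum_i\lambda^k_i(t)\nabla_x\psi^k_i(t,x_k),\qquad\gamma_k\in\partial g(x_k),
\]
where $\lambda^k(t)$ is a measurable probability vector supported on the pieces of $P_k$ active at $(t,x_k)$. Split the quotients as in \eqref{split}. Along a subsequence, both terms converge, Lemma~\ref{comp} applies, and $\lambda^k\to\lambda$ weakly$^*$ in $L^\infty$. A piece that is inactive at $(t,\ox)$ stays inactive for large $k$, so $\lambda(t)$ is supported on $I(t)$ for a.e.\ $t$. Also,
\[
\gamma_k\to\gamma:=\ov-\int_T\sum_i\lambda_i\nabla_x\psi_i(t,\ox)\,d\mu\in\partial g(\ox).
\]

Put $H_i:=\la\nabla^2_{xx}\psi_i(\cdot,\ox)w,w\ra$. Taylor's formula gives $R_k\ge\sum_i\lambda^k_iH_i-o(1)$ uniformly on $T$. Together with Lemma~\ref{comp}(iii), this yields
\begin{equation}\label{rlow}
\rr\ge\sum_i\lambda_iH_i\,dt+\en(u).
\end{equation}
Next put $b^k_i:=\la\nabla_x\psi^k_i(\cdot,x_k),w_k\ra$, which converges uniformly on $T$ to $b_i:=\la\nabla_x\psi_i(\cdot,\ox),w\ra$. Where $\lambda^k_i>0$, we have $R_k\ge2(b^k_i-u_k)/\tau_k-C$. Since $u_k=\sum_i\lambda^k_ib^k_i$,
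\[
\sum_i\lambda^k_i|b^k_i-u_k|=2\sum_i\lambda^k_i(b^k_i-u_k)_+\le\tau_k(R_k+C)\to0\quad\text{in }L^1_{\rm loc}(T).
\]
The strong convergence of $u_k$ now gives $b_i=u$ a.e.\ on $\{\lambda_i>0\}$.

Apply Lyapunov's theorem to $t\mapsto\{(\nabla_x\psi_i(t,\ox),H_i(t))\mid\lambda_i(t)>0\}$. We obtain an active selection $\iota$ with
\[
\gamma(\vv_\iota)=\gamma,\qquad\la\vv_\iota,w\ra=u,\qquad\int_TH_{\iota(t)}(t)\,d\mu=\int_T\sum_i\lambda_iH_i\,d\mu.
\]
By \eqref{rlow}, Lemma~\ref{comp}(i), and Lemma~\ref{lemquot} applied to $g$, we conclude that $\Q_\iota(w)\le D$.

{\em Step 2: every admissible $\iota$ satisfies $D\le\Q_\iota(w)$.} Assume that $\Q_\iota(w)<\infty$. Put
\[
\gamma:=\gamma(\vv_\iota),\qquad\bar y:=\ov-\gamma,\qquad Q_0:=\Q_\iota(w)-\lc g(\ox,\gamma)(w).
\]
Fix $\delta\in(0,1]$; below, $C$ is independent of $\delta$ and $\ve$. Choose $\chi\in\mathcal C_c(T)$ with $0\le\chi\le1$ such that $\chi=1$ at distance at least $\delta$ from $\partial T$ and $\int\chi\,d\mu\ge1/(1+\delta)$. The density $\rho_\delta:=\chi\rho/\int\chi\,d\mu$ satisfies $\rho_\delta\le(1+\delta)\rho$ and $\|\rho_\delta-\rho\|_1\le2\delta$, and it converges to $\rho$ in $\mathcal P$ as $\delta\downarrow0$.

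With $c_i$ and $\theta$ from Section~\ref{s5}, define the $\mathcal C^2$ function
\[
G(x):=\int_T\theta\log\Big(\sum_ie^{(\psi_i(t,x)+c_i(t))/\theta}\Big)\rho_\delta(t)\,dt.
\]
Let $p_i(t,x)$ be the normalized terms of this sum, so that $p_i(t,\ox)=p_i(t)$. Then
\[
\la\nabla^2G(\ox)w,w\ra=\int_T\Big(\sum_ip_iH_i+\frac1\theta\Var_p(b)\Big)\rho_\delta\,dt.
\]
By Proposition~\ref{approx}, we can fix $\ve$ so small that this number is at most $Q_0+C\delta$ and $\int_T(1-p_{\iota(t)}(t))\rho_\delta\,dt<\delta$. Lemma~\ref{lemquot} for $g$ and the continuity of $\nabla^2G$ now give $(x,\gamma',w',\tau)$ within distance $\delta$ of $(\ox,\gamma,w,0)$, with $\gamma'\in\partial g(x)$, such that
\begin{gather*}
\Delta^2_\tau g(x,\gamma')(w')\le\lc g(\ox,\gamma)(w)+\delta,\qquad\Delta^2_\tau G\big(x,\nabla G(x)\big)(w')\le Q_0+C\delta,\\
\int_T\big(1-p_{\iota(t)}(t,x)\big)\rho_\delta\,dt\le\delta.
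\end{gather*}

It remains to replace $G$ by an expected maximum function. We use the logit identity \cite{mcf}. If $\xi_1,\dots,\xi_s$ are independent standard Gumbel variables shifted to have mean zero, then $\mathbb E\max_i(a_i+\xi_i)=\log\sum_ie^{a_i}$, and index $i$ is the maximizer with probability $e^{a_i}/\sum_je^{a_j}$. Thus $G=\mathbb EG_\xi$, where
\[
G_\xi(x'):=\int_T\max_i\big\{\psi_i(t,x')+c_i(t)+\theta\xi_i\big\}\rho_\delta(t)\,dt.
\]
Let $y_\xi\in\partial G_\xi(x)$ be obtained by integrating the gradient of the first maximizing piece. Then $\mathbb Ey_\xi=\nabla G(x)$ and $\mathbb E\|y_\xi-\bar y\|\le C\delta$. Consider the random variables
\[
X:=\Delta^2_\tau G_\xi(x,y_\xi)(w')\ge-C,\qquad Y:=\|y_\xi-\bar y\|+\theta\|\xi\|.
\]
They satisfy $\mathbb E(X+Y/\sqrt\delta)\le Q_0+C\sqrt\delta$. Hence some realization has $X\le Q_0+C\sqrt\delta$ and $Y\le C\sqrt\delta$.

For this realization, let $P$ consist of the pieces $\psi_i+c_i+\theta\xi_i$ and the density $\rho_\delta$, and put $v:=\gamma'+y_\xi\in\partial f_P(x)$. Then
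\[
\Delta^2_\tau f_P(x,v)(w')\le\Q_\iota(w)+C\sqrt\delta.
\]
By \eqref{csmall}, we have $(P,x,v,w',\tau)\to(\oP,\ox,\ov,w,0)$ as $\delta\downarrow0$. This completes the proof.
\end{proof}

Step 2 uses only perturbations of the pieces that do not depend on $x$, together with a cutoff of the density near $\partial T$. The lower limit in \eqref{main} is therefore the same for this smaller class. For $g=0$ the right-hand side of \eqref{main} is \eqref{Qintro}.

\section{Robust Tilt Stability of Stochastic Programs}\label{s7}

We now take $\ov=0$. Other values of $\ov$ are covered by subtracting a linear function from $g$.

\begin{definition}[\bf robust tilt stability]
The point $\ox$ is {\em robustly tilt stable} with modulus $\kappa>0$ if there are $\eta>0$, a ball $V$ centered at the origin, and a neighborhood $\mathcal U$ of $\oP$ such that, for every $P\in\mathcal U$, the mapping
\[
M_P(v):=\argmin\big\{f_P(x)-\la v,x\ra\;\big|\;x\in\B_\eta(\ox)\big\}
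\]
is single-valued and $\kappa$-Lipschitz on $V$, and $M_{\oP}(0)=\ox$.
\end{definition}

Requiring this only for $P=\oP$ gives tilt stability in the sense of \cite{pr}.

\begin{theorem}[\bf pointwise characterization of robust tilt stability]\label{tilt}
Let the standing assumptions hold with a maximum integrand and $\ov=0$. Then $\ox$ is robustly tilt stable if and only if
\begin{equation}\label{ssoc}
\Q_\iota(w)>0\quad\text{for every admissible selection }\iota\text{ and every }w\ne0.
\end{equation}
In this case the infimum of the moduli is $1/\min_{\|w\|=1}\Q(w)$, with $1/\infty:=0$.
\end{theorem}

\begin{proof}
Let $\ox=0$. By Theorem~\ref{exact}, the function $\Q$ is l.s.c., and \eqref{ssoc} means that its minimum on the unit sphere is positive. Choose $r>0$ such that $F_P:=f_P+\frac r2\|\cdot\|^2$ is $1$-strongly convex for all $P$ near $\oP$. Put $J_P:=\nabla F_P^*$, and note that $J_P(z)\to0$ as $(P,z)\to(\oP,0)$.

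{\em Sufficiency.} Let $0<c<\min_{\|w\|=1}\Q(w)$. By \eqref{main} and compactness of the sphere, $\lc f_P(x,v)\ge c\|\cdot\|^2$ whenever $v\in\partial f_P(x)$ and $(P,x,v)$ is near $(\oP,0,0)$. By \eqref{tan}, there is $\alpha>0$ such that, for $P$ near $\oP$, every Jacobian $M$ of $J_P$ in $\B_{2\alpha}(0)$ satisfies $\la p,Mp\ra\ge(r+c)\|Mp\|^2$. Thus $J_P$ is $(r+c)^{-1}$-Lipschitz on this ball.

For $(P,v)$ near $(\oP,0)$, the map $z\mapsto v+rJ_P(z)$ is therefore a contraction of $\B_\alpha(0)$. Let $z_v$ be its fixed point and put $x_v:=J_P(z_v)$. Then $x_v\to0$ as $(P,v)\to(\oP,0)$, and
\[
(r+c)\|x_v-x_{v'}\|\le\|v-v'\|+r\|x_v-x_{v'}\|.
\]
Hence $v\mapsto x_v$ is $c^{-1}$-Lipschitz. For $\|p\|\le\alpha$ we have
\[
F_P^*(z_v+p)\le F_P^*(z_v)+\la x_v,p\ra+\frac{\|p\|^2}{2(r+c)}.
\]
Fenchel's inequality with $p=(r+c)(x-x_v)$ yields
\[
f_P(x)\ge f_P(x_v)+\la v,x-x_v\ra+\frac c2\|x-x_v\|^2\quad\text{whenever }\|x-x_v\|\le\frac\alpha{r+c}.
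\]
With $\eta:=\alpha/(2r+2c)$, it follows that $M_P(v)=x_v$ for $(P,v)$ near $(\oP,0)$. Thus $1/c$ is a modulus.

{\em Necessity.} Let $\kappa$ be a modulus. Since $0$ is the unique minimizer for $(\oP,0)$, we have $M_P(v)\to0$ as $(P,v)\to(\oP,0)$. Let $\Phi_P$ be the conjugate of the restriction of $f_P$ to $\B_\eta(0)$. Then $\partial\Phi_P={\rm co}\,M_P$, so $\nabla\Phi_P=M_P$ on $V$.

We check that every pair $(x,v)\in\gph\partial f_P$ with $(P,x,v)$ near $(\oP,0,0)$ satisfies $x=M_P(v)$. Put $v':=(I+r\partial\Phi_P)^{-1}(v+rx)$. The resolvent is nonexpansive, so $\|v'\|\le\|v+rx-rM_P(0)\|$, which is small. Hence $x':=M_P(v')$ is interior to $\B_\eta(0)$, and $v'\in\partial f_P(x')$. Since $v'+rx'=v+rx$, both $x$ and $x'$ equal $J_P(v+rx)$. Thus $(x',v')=(x,v)$.

The Lipschitz bound on $\nabla\Phi_P$ and Fenchel's inequality at $v+\tau w'/\kappa$ now give
\[
\Delta^2_\tau f_P(x,v)(w')\ge\|w'\|^2/\kappa
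\]
for all such pairs and all $\tau w'$ in a fixed neighborhood of zero. Lemma~\ref{lemquot} and Theorem~\ref{exact} imply that $\Q\ge\|\cdot\|^2/\kappa$.
\end{proof}

\begin{example}[\bf the two classical cases]
Let $g=0$. Suppose first that $T$ is connected and the $\psi_i$ do not depend on $t$. Then $\Gamma=0$, and the kink energy is finite only if $\la\vv_\iota,w\ra$ is constant. Put $\lambda_i:=\mu\{\iota=i\}$. Condition \eqref{ssoc} says that
\[
\sum_i\lambda_i\la\nabla^2\psi_i(\ox)w,w\ra>0
\]
for every Lagrange multiplier $\lambda$ and every $w\ne0$ orthogonal to all $\nabla\psi_i(\ox)$ with $\lambda_i>0$. This is Kojima's condition \cite{koj}. Its critical subspace is the set of directions of finite energy.

Suppose instead that the vectors $\nabla h_i(t)$, $i\in I(t)$, are affinely independent for every $t\in T$. Then $\iota$ is unique a.e., and we recover the surface term
\[
\K\big(\la\vv_\iota,w\ra\big)=\sum_{i<j}\int_{\{t\in T\,\mid\,I(t)=\{i,j\}\}}\frac{\la\nabla_x\psi_i(t,\ox)-\nabla_x\psi_j(t,\ox),w\ra^2}{\|\nabla h_i(t)-\nabla h_j(t)\|}\,\rho\,d\Hd.
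\]
\end{example}

\begin{example}[\bf degenerate ties]\label{ex2}
Let $\mu$ be uniform on $(-1,1)$, and let $g=0$ and $\ox=0$.

For $\ph(t,x)=|x-t_+^3|$, the two pieces are tied on $(-1,0]$, and $\Gamma=0$. The only admissible selection has $\vv_\iota=-{\rm sgn}\,t$. It jumps at $t=0$, so $\Q(w)=\infty$ for $w\ne0$. The origin is robustly tilt stable with every positive modulus.

For $\ph(t,x)=\max\{|t|,|x|\}$ we have $f(x)=(1+x^2)/2$ near the origin, which is therefore tilt stable. Here $\vv_\iota=0$ a.e., so $\Q=0$ and robust tilt stability fails. Indeed, replacing $|x|$ by $|x|-\ve$ makes $f$ constant near the origin.
\end{example}

Finally, consider the two-stage linear program
\begin{equation}\label{lp}
\min_{x\in X}\ \la c,x\ra+\int_T\min\big\{\la q,y\ra\;\big|\;Wy=h(t)-B(t)x,\ y\ge0\big\}\,d\mu,
\end{equation}
where $X$ is a convex polyhedron and $h,B$ are of class $\mathcal C^2$ near $\overline T$. Assume that $\{\pi\mid W^\top\pi\le q\}$ is nonempty and bounded, with vertices $\pi_1,\dots,\pi_s$. By duality, the integrand is the maximum of the pieces $\psi_i=\la\pi_i,h(t)-B(t)x\ra$. Robustness below refers to these pieces, cut off away from $\overline T\times\{\ox\}$. The random vector $(h,B)$ need not have a density, and $d=1$ is allowed.

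\begin{corollary}[\bf robust tilt stability of two-stage linear programs]
A solution $\ox$ of \eqref{lp} fails to be robustly tilt stable if and only if there are a measurable selection $\pi(t)$ of optimal dual vertices at $\ox$ and a vector $w\ne0$ such that

{\bf(i)} $a:=\int_TB(t)^\top\pi(t)\,d\mu-c\in N(\ox;X)$;

{\bf(ii)} $w$ belongs to the linear span of the vectors that are tangent to $X$ at $\ox$ and orthogonal to $a$;

{\bf(iii)} $t\mapsto\la\pi(t),B(t)w\ra$ agrees a.e.\ with a locally Lipschitz function on $T$.
\end{corollary}

\begin{proof}
Let $g$ be the sum of $\la c,\cdot\ra$ and the indicator of $X$. Condition (i) expresses admissibility. By the critical face formula of \cite{dr}, the function $\lc g(\ox,c+a)$ is zero on the span in (ii) and infinite elsewhere. The Hessians $\nabla^2_{xx}\psi_i$ vanish. By Lemma~\ref{jump}, the kink energy is zero exactly when (iii) holds. It remains to apply Theorem~\ref{tilt}.
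\end{proof}

\section{Concluding Remarks}\label{s8}

For positive continuous densities on bounded open sets, the kink energy supplies a term that the pointwise second-order Leibniz rule misses. It yields a lower estimate for all Lipschitz, jointly weakly convex integrands. For finite maxima of $\mathcal C^2$ functions, it yields the exact lower curvature under perturbations of the data, and hence a characterization of robust tilt stability.

Three questions remain open. Lemma~\ref{nondeg} uses the finiteness of the index set, and we do not know the exact lower limit for maxima over infinite compact sets. It would also be useful to extend Theorem~\ref{tilt} to constraints given by expected maximum functions. Finally, stability of stationary points that are not minimizers requires more information on the second-order subdifferential than its lower curvature provides.

\end{document}
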